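\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\def\mR{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\codim{\operatorname{codim}}
\def\spn{\operatorname{span}}
\def\row{\operatorname{row}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{The Exact Communication Threshold for Testing a Mean Vector with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A sample of $n>p$ independent vectors in $\mR^p$ is divided evenly among $k$ machines, and its mean is to be tested when the covariance matrix is unknown and unrestricted. We determine how many real numbers the machines must announce. The protocol may be randomized and fully interactive. We assume that it has a bounded number of steps and that its real messages are piecewise analytic; integer messages are free. With $s=\max(p-n/k,0)$, the threshold is an explicit integer $N^*$, equal to $ks^2/\{2(k-1)\}$ when $k-1$ divides $s$. With fewer than $N^*$ real messages, every level $\alpha$ test has worst-case power at most $\alpha$ at every Mahalanobis distance, however large. This holds in every location-scatter model with a density. With $N^*$ real messages and the free integers, the power of the centralized Hotelling test for normal data can be approached uniformly. Without integer messages, $N^*+2s+1$ rational statistics suffice for a test for normal data whose worst-case power tends to one with the distance. We also give a two-round exact $F$ test for normal data. When $(n-kp)/p\to\infty$, it has the centralized asymptotic power and uses $p+1$ scalars per machine.

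\medskip
\noindent{\bf Key words:} Hotelling test, distributed inference, interactive protocol, communication lower bound, unknown covariance.
\end{abstract}

\section{Introduction}

When a data set is spread over $k$ machines, a statistical procedure is judged by its communication cost as well as its accuracy. Procedures that involve an inverse covariance matrix are expensive in this respect. Pooling local means takes one vector from each machine, whereas pooling local covariances takes a matrix. It is natural to ask whether the matrices are needed.

We study this question for the one sample problem
\begin{equation}\label{eq:H}
H_0:\mu=\mu_0\quad\text{versus}\quad H_1:\mu\ne\mu_0 ,
\end{equation}
and take $\mu_0=0$ without loss of generality. Let $X_1,\dots,X_n$ be i.i.d. from $N_p(\mu,\Sigma)$, where $n>p$ and $\Sigma$ is unknown. Let $\bar X$ be their mean and $\hat\Sigma$ their covariance matrix with divisor $n$. The Hotelling test rejects for large values of
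\[
T^2_{cen}=(n-1)\bar X^\top\hat\Sigma^{-1}\bar X .
\]
Its level is exact for every $\Sigma$, and its power depends on the parameters only through $\Delta=\mu^\top\Sigma^{-1}\mu$ \citep{Anderson2003}. A signal of given Mahalanobis size is therefore detected equally well whatever the correlations are.

\citet{DuZhao2021} considered \eqref{eq:H} with $m=n/k$ observations on each machine, and measured communication by the number of scalars sent. For $m>p$ they averaged the local Hotelling statistics. For larger $p$ they summed local versions of the spatial sign statistic of \citet{Wang2015}, which does not invert a covariance matrix. Both tests use one scalar per machine and lose a factor $\sqrt k$ in efficiency, and the authors concluded that communication must be traded against power. Their analysis concerns these two statistics, so it leaves open what other procedures can do. Minimax tradeoffs are available when $\Sigma$ is known \citep{Acharya2020,Szabo2023,Vuursteen2023,Canonne2026}. In that case the local means are sufficient, and the question about matrices does not arise.

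In this paper we find the exact number of scalars needed to keep any power uniformly in $\Sigma$. We allow any randomized interactive protocol with a bounded number of steps whose real messages are piecewise analytic. A message is heard by all machines and is counted once, and integer messages are not counted. Put $s=\max(p-m,0)$ and
\begin{equation}\label{eq:Nstar}
N^*(s,k)=\frac12\Big(s^2+\min\Big\{\sum_{l=2}^k r_l^2:\ r_l\in\{0,1,2,\dots\},\ \sum_{l=2}^k r_l=s\Big\}\Big).
\end{equation}
This number is $s^2$ for two machines, and decreases to $s(s+1)/2$ for $k\ge s+1$. Our main result, Theorem \ref{th:main}, says that a level $\alpha$ test with fewer than $N^*(s,k)$ real messages has worst-case power at most $\alpha$, for every $\Delta$. With exactly $N^*(s,k)$ real messages and the free integers, the whole power function of the Hotelling test can be approached. The free integers have little effect on the location of the threshold, since $2s+1$ further rational statistics give a uniformly consistent test without them. In particular, if $m\le p/2$, more than $p^2/8$ scalars are needed, no matter how many machines there are.

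For $m>p$ the situation is different. Two rounds, with $p+1$ scalars per machine in all, give an exact $F$ test. It has the centralized asymptotic power throughout the regime in which \citet{DuZhao2021} analyzed the averaged Hotelling statistic.

The remaining sections are arranged as follows. Section 2 defines the communication model and studies the two-round test. Section 3 reviews earlier lower bounds, states the threshold and constructs tests that attain it. Section 4 gives numerical values, Section 5 discusses the scope of the results, and Section 6 contains the proofs of the theorems.

\section{Mean Tests with Interaction in Distributed Frameworks}

\subsection{Distributed tests and their cost}

Throughout, $k\ge2$, $n=km>p$ and $\alpha\in(0,1)$. Machine $l$ holds the matrix $\bX_l\in\mR^{m\times p}$ whose rows are its observations. Stacking these blocks gives $\bX\in\mR^{n\times p}$.

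Call a function on a Euclidean space \emph{piecewise analytic} if the space is a countable disjoint union of Borel pieces, on each of which the function agrees with a function that is real analytic on an open set containing the piece. This class is closed under composition. It contains all semialgebraic functions, and hence moments, medians, spatial signs, eigenvalues and entries of generalized inverses. It also contains exponentials, logarithms, the usual distribution functions, and every Borel function with countably many values.

A \emph{distributed test} proceeds in steps. At each step one machine announces a message to all the others. The speaker and the type of the message are Borel functions of the earlier messages. We impose the following conditions.
\begin{itemize}
\item[(P1)] The number of steps is finite and fixed in advance. The last message is the decision, an integer in $\{0,1\}$.
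\item[(P2)] Each message is a function of the speaker's data and the earlier messages. An \emph{integer message} may be any integer-valued Borel function. A \emph{real message} is a real-valued piecewise analytic function.
\end{itemize}
All the rules may depend measurably on a random seed that is independent of the data, provided that (P1) and (P2) hold for each value of the seed. The \emph{cost} of the test is the largest number of real messages in any run.

A central hub is covered by this model, since each machine can repeat the hub's computations from the announced messages. Some regularity such as (P2) is indispensable. Continuity would not be enough, because a continuous function from $\mR^d$ to $\mR$ can be one-to-one almost everywhere \citep{Denny1964}.

\subsection{A two-round Hotelling test}

The Hotelling statistic uses the inverse covariance matrix in only one direction, that of $\bar X$. Algorithm \ref{alg:F} announces this direction first. It has a tuning parameter $q\in\{1,\dots,p\}$, chosen so that
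\[
\nu=n-kp+(k-1)(q-1)\ge1 .
\]
Let $\bar X_l$ be the mean on machine $l$, and let $S_l$ be the sum of $(X_i-\bar X_l)(X_i-\bar X_l)^\top$ over its observations.

\begin{algorithm}[ht]
\caption{The two-round Hotelling test}\label{alg:F}
\begin{algorithmic}[1]
\State Each machine announces $\bar X_l$. All machines compute $\bar X$ and the same orthogonal matrix $O$ with last row $\bar X^\top/\|\bar X\|$, for instance a Householder reflection.
\State Machine $l$ computes the $q\times q$ Schur complement $C_l$ of the leading $(p-q)\times(p-q)$ block of $OS_lO^\top$. It announces $C_l$, or a matrix $J_l$ with $m-1-p+q$ rows and $J_l^\top J_l=C_l$, whichever is smaller.
\State With $C=\sum_l C_l$, put $F_{dis}=(\nu/p)\,n\|\bar X\|^2(C^{-1})_{qq}$. Reject if $F_{dis}>F_{1-\alpha}(p,\nu)$.
\end{algorithmic}
\end{algorithm}

The cost is at most $kp+\min\{kq^2,\ q(\nu+q-1)\}$. If $m>p$ we may take $q=1$. The cost is then $k(p+1)$, and the statistic is a multiple of a harmonic mean:
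\[
F_{dis}=\frac{n(n-kp)}{p}\Big\{\sum_{l=1}^k\big(\bar X^\top S_l^{-1}\bar X\big)^{-1}\Big\}^{-1}.
\]

\begin{theorem}\label{th:F}
Suppose that the $X_i$ are i.i.d. from $N_p(\mu,\Sigma)$ and that $\nu\ge1$. Then $F_{dis}$ has the noncentral distribution $F(p,\nu;n\Delta)$.
\end{theorem}

\subsection{The power of the two-round test}

Let $\psi^{dis}(\Delta)$ and $\psi^{cen}(\Delta)$ be the power functions at level $\alpha$ of Algorithm \ref{alg:F} and of the centralized Hotelling test. The latter is based on an $F(p,n-p;n\Delta)$ variable, so the two tests differ only in the denominator degrees of freedom.

\begin{corollary}\label{cor:eff}
For normal data, $\sup_{\Delta\ge0}|\psi^{dis}(\Delta)-\psi^{cen}(\Delta)|\to0$ whenever $\nu/p\to\infty$.
\end{corollary}

\begin{proof}
Let $W\sim\chi^2_p(n\Delta)$ and $c_\nu=pF_{1-\alpha}(p,\nu)$, so that $c_\nu=O(p)$ and $\psi^{dis}(\Delta)=P(W>c_\nu\chi^2_\nu/\nu)$. The variable $W$ is the sum of a central $\chi^2_p$ variable and an independent variable. Hence intervals of length $o(\sqrt p)$ have probability $o(1)$ under its law, uniformly in $\Delta$. Since $c_\nu(\chi^2_\nu/\nu-1)=O_P(p/\sqrt\nu)=o_P(\sqrt p)$, we get $\psi^{dis}(\Delta)=P(W>c_\nu)+o(1)$ uniformly. Taking $\Delta=0$ shows that $c_\nu$ differs by $o(\sqrt p)$ from the $1-\alpha$ quantile $c$ of $\chi^2_p$. Thus $\psi^{dis}(\Delta)=P(W>c)+o(1)$ uniformly. The same holds for $\psi^{cen}$, because $n-p\ge\nu$.
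\end{proof}

\citet{DuZhao2021} assume that $k\to\infty$ and that $kp/n$ has a limit below one. These assumptions imply $(n-kp)/p\to\infty$, so Corollary \ref{cor:eff} applies with $q=1$. Thus $p+1$ scalars per machine remove their loss of efficiency.

If instead $2\le m\le p$ and $n/p\to\infty$, let $\omega\to\infty$ with $\omega=o(n/p)$, and take the least $q$ for which $\nu\ge\omega p$. The test again has the centralized asymptotic power, now at cost at most $2kp+(\omega+1)p^2$. The next section shows that a quadratic term is unavoidable when $p-m$ is of order $p$.

\section{The Communication Threshold in High-dimensional Cases}

\subsection{Review of some lower bounds on communication}

For normal means with known covariance, \citet{Acharya2020} and \citet{Szabo2023} studied the detection boundary when each machine sends a given number of bits. \citet{Canonne2026} allow unequal samples, unequal budgets and limited shared randomness. \citet{Vuursteen2023} bound the power of tests that combine one real statistic from each machine by a H\"older continuous rule. In all these settings, $p$ real numbers per machine reproduce the centralized test.

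The counting of smooth real messages goes back to \citet{Abelson1980}, who bounded the cost of computing a function by the rank of its mixed Hessian. \citet{Grigoriev2008} and \citet{Blanc2026} use this rank for the recognition of algebraic sets by polynomial messages. The closest earlier result is that of \citet{Luo1993}, on computing an entry of $(x+y)^{-1}$ when two parties hold $d\times d$ matrices $x$ and $y$. They noted that Abelson's method gives only $\Omega(d)$, and proved an $\Omega(d^2)$ bound for a restricted class of protocols. Quadratic bounds in bits are known for exact singularity testing and linear systems over finite fields or the integers \citep{Li2014,Vempala2020,Wang2026}, and for the memory needed to find an approximate null vector in one pass \citep{Dagan2019}.

These results concern the computation of a prescribed answer. A test of \eqref{eq:H} has no prescribed function to compute, and only needs to reject somewhat more often under $H_1$ than under $H_0$. Moreover, its inputs are i.i.d., and there may be far more observations than dimensions. Our proof takes from Abelson the idea of following the level sets of the messages, and shares with Grigoriev the idea of examining a protocol along an algebraic set. The count that leads to \eqref{eq:Nstar} and its consequence for power appear to be new.

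\subsection{The exact threshold}

The lower bound does not need normality. It holds under the following condition.
\begin{itemize}
\item[(A)] $X_i=\mu+\Gamma Z_i$, where the $Z_i$ are i.i.d. with a fixed Lebesgue density on $\mR^p$, and the vector $\mu$ and the invertible matrix $\Gamma$ are unknown and unrestricted.
\end{itemize}
We put $\Sigma=\Gamma\Gamma^\top$. Condition (A) covers the normal model and all elliptical models with a density, such as the multivariate $t$.

\begin{theorem}\label{th:main}
Let $k\ge2$, $n=km>p$ and $s=\max(p-m,0)$, and consider distributed tests satisfying (P1) and (P2).
\begin{itemize}
\item[(1)] Assume (A). If a test has cost less than $N^*(s,k)$, then for every $\Delta>0$,
\[
\inf_{(\mu,\Gamma):\ \mu^\top\Sigma^{-1}\mu=\Delta}P_{\mu,\Gamma}(\text{reject})\ \le\ \sup_{\Gamma}P_{0,\Gamma}(\text{reject}).
\]
\item[(2)] Assume normality. For every $\eta>0$ there is a test of cost $N^*(s,k)$ whose size is at most $\alpha$ and whose power at every $(\mu,\Sigma)$ is at least $\psi^{cen}(\Delta)-\eta$. This test also uses integer messages of unbounded length.
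\end{itemize}
\end{theorem}

Thus, in this model, the best worst-case power equals $\alpha$ up to cost $N^*-1$ and is at least the Hotelling power from cost $N^*$ on. Part (1) also limits iterative methods. A scheme in which each machine sends one $p$-vector per round needs at least $s^2/(2kp)$ rounds to have nontrivial worst-case power. For fixed $k$ and $m\le p/2$, this is of order $p$.

The unfavourable parameters in part (1) are easy to describe. The last variable is a linear function of the others, plus an error of scale $\varepsilon$ that carries the signal. The power of the Hotelling test does not depend on $\varepsilon$. A single machine with $m<p$ cannot see the hyperplane near which the data lie. We show that fewer than $N^*$ messages leave every machine in the same position. As $\varepsilon\to0$, the decision then agrees, with probability tending to one, with the decision on data from which both error and signal have been removed.

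\subsection{Tests that attain the threshold}

The upper bounds use Gaussian elimination, passed from one machine to the next. Algorithm \ref{alg:E} is stated for local matrices $Y_l\in\mR^{m\times w}$ with $m\le w\le n$. Choose integers $r_2\ge\dots\ge r_k\ge0$, as equal as possible, with sum $w-m$. Then $r_l\le m$. Put $d_1=0$ and $d_l=r_2+\dots+r_l$.

\begin{algorithm}[ht]
\caption{Relayed elimination}\label{alg:E}
\begin{algorithmic}[1]
\State Put $E_1=\{0\}\subset\mR^w$. Carry out the next two steps for $l=2,\dots,k$.
\State Machine $l$ stacks its $m$ rows with the $d_{l-1}$ rows announced so far, and reduces the stack by row operations to the form $(I_{m+d_{l-1}},D_l)$.
\State It announces the last $r_l$ rows of this form, by sending the last $r_l$ rows of $D_l$. Let $E_l\subset\mR^w$ be the span of all rows announced so far.
\end{algorithmic}
\end{algorithm}

Every message is a rational function; we set it to zero where it is undefined. The cost is
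\begin{equation}\label{eq:cost}
\sum_{l=2}^k r_l(w-m-d_{l-1})=(w-m)^2-\sum_{2\le l<l'\le k}r_lr_{l'}=N^*(w-m,k).
\end{equation}
For Theorem \ref{th:main}(2) we take $Y_l=\bX_l$. After the elimination, the machines can certify how finely their data must be rounded to determine $T^2_{cen}$ accurately. This shows that the lower bound is exact in the model in which it is proved, but it relies on the free integers. Applying the algorithm to $Y_l=(\mathbf 1_m,\bX_l)$ gives a test that does not.

\begin{theorem}\label{th:rational}
Assume normality, $k\ge2$ and $m\le p<n$. There is a test of size at most $\alpha$ whose only messages, apart from the decision, are
\[
N^*(s+1,k)\le N^*(s,k)+2s+1
\]
rational statistics, and whose power tends to one as $\Delta\to\infty$, uniformly in $(\mu,\Sigma)$.
\end{theorem}

For $m>p$ the Hotelling test on a single machine has these properties with no communication. Hence the threshold for nontrivial worst-case power moves by at most $2s+1$ if integer messages are forbidden and only rational statistics are allowed.

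\section{Numerical Illustration}

The values in this section come from the formulas above; no simulation is involved.

{\bf Example 1}. Let $n=10^5$, $p=1000$ and $k=50$, so that $m>p$. By the usual normal approximation, the signal $\Delta$ that an $F(p,\nu)$ test needs for a given power is proportional to $(1+p/\nu)^{1/2}$. This factor is $1.005$ for the centralized test and $1.010$ for Algorithm \ref{alg:F} with $q=1$. For the averaged statistic of \citet{DuZhao2021}, the corresponding factor is about $\{k/(1-kp/n)\}^{1/2}=10$. The three tests send $kp(p+3)/2=25{,}075{,}000$, $k(p+1)=50{,}050$ and $k=50$ scalars, respectively.

{\bf Example 2}. Let $p=1000$ and $m\le p$. Table \ref{tab} shows that the threshold is governed by the deficit $s$. Adding machines never lowers it by more than a factor of two.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\toprule
$k$ & $m$ & $s$ & $N^*(s,k)$ & $N^*(s+1,k)$\\
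\midrule
2 & 600 & 400 & 160,000 & 160,801\\
5 & 600 & 400 & 100,000 & 100,501\\
101 & 600 & 400 & 80,800 & 81,205\\
101 & 900 & 100 & 5,050 & 5,152\\
101 & 990 & 10 & 55 & 66\\
101 & 1000 & 0 & 0 & 1\\
\bottomrule
\end{tabular}
\caption{The threshold of Theorem \ref{th:main} and the cost of the test of Theorem \ref{th:rational}, for $p=1000$.}\label{tab}
\end{table}

\section{Discussion}

Under (P1) and (P2), the number of scalars needed for any power guarantee that is uniform in $\Sigma$ is quadratic in the amount by which the dimension exceeds the local sample size. Interaction, randomization and additional machines do not remove this cost.

Three restrictions should be kept in mind. First, the lower bound is a worst case over all $\Sigma$. The unfavourable matrices are nearly singular, and we give no bound on the condition number at which a given test fails. Second, the number of steps is bounded, which excludes iterations that run longer and longer as the conditioning worsens. Third, the jump to full Hotelling power at $N^*$ uses long integer messages. For rational statistics alone, we locate the threshold for nontrivial power to within $2s+1$, but we do not determine the least cost of full efficiency.

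\section{Appendix}

\subsection{Proof of Theorem \ref{th:F}}

We use two classical facts \citep[Section 3.2]{Muirhead1982}. If $S\sim W_p(a,\Psi)$ and $a>p-q$, the Schur complement of the leading $(p-q)\times(p-q)$ block of $S$ has law $W_q(a-p+q,\Psi_*)$, where $\Psi_*$ is the same Schur complement of $\Psi$. This is the law of the residual sum of squares in multivariate regression, and it does not require $a\ge p$. If $C\sim W_q(b,\Psi_*)$ and $b\ge q$, then $(\Psi_*^{-1})_{qq}/(C^{-1})_{qq}\sim\chi^2_{b-q+1}$.

The $S_l$ are independent $W_p(m-1,\Sigma)$ matrices, independent of the local means. Condition on the local means and put $\Psi=O\Sigma O^\top$. Since $k(m-1-p+q)=\nu+q-1\ge q$, the first fact gives $C\sim W_q(\nu+q-1,\Psi_*)$. Also
\[
(\Psi_*^{-1})_{qq}=(\Psi^{-1})_{pp}=\bar X^\top\Sigma^{-1}\bar X/\|\bar X\|^2 .
\]
By the second fact, $n\|\bar X\|^2(C^{-1})_{qq}$ is the ratio of $n\bar X^\top\Sigma^{-1}\bar X\sim\chi^2_p(n\Delta)$ to an independent $\chi^2_\nu$ variable. \hfill$\blacksquare$

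\subsection{Proof of Theorem \ref{th:main}(1)}

If $s=0$ there is nothing to prove, so let $s=p-m\ge1$. Lemma \ref{lem:key} is the main step. Lemma \ref{lem:stable} turns it into a probabilistic statement, from which the theorem follows.

\subsubsection*{Notation}

An \emph{analytic protocol} of length $N$ has fixed speakers $l_1,\dots,l_N$ and messages
\[
\tau_t=f_t(\bX_{l_t},\tau_1,\dots,\tau_{t-1}),
\]
where each $f_t$ is analytic on an open set. Let $\Omega\subset\mR^{n\times p}$ be the open set on which all the messages are defined. Write $\tau^t=(\tau_1,\dots,\tau_t)$. The \emph{view} of machine $j$ at time $t$ is $V_j^t(\bX)=(\bX_j,\tau^t)$.

Split off the last column by writing $\bX=(A,y)$ and $\bX_l=(A_l,y_l)$. Define
\[
M=\{(A,A\beta):\ \beta\in\mR^{p-1},\ \operatorname{rank}A=p-1,\ \operatorname{rank}A_l=m\text{ for all }l\}.
\]
This is an embedded analytic submanifold with coordinates $(A,\beta)$. Null sets in $M$ refer to Lebesgue measure in these coordinates. At a point of $M$, define the \emph{residual} of a perturbation $(H,h)$ of $(A,y)$, or of one block $(A_l,y_l)$, by $\rho(H,h)=h-H\beta$. A perturbation of $\bX$ is tangent to $M$ exactly when its residual is $Aa$ for some $a\in\mR^{p-1}$, and then $a$ is the velocity of $\beta$.

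Let $\cK_l(t)\subset\mR^{m\times p}$ be the common kernel of the partial differentials with respect to $\bX_l$ of the functions $f_i$ with $i\le t$ and $l_i=l$. It depends on $\bX$ only through $V_l^t$. By induction on $t$,
\begin{equation}\label{eq:ker}
\ker d\tau^t=\bigoplus_l\cK_l(t),\qquad \ker dV_j^t=\bigoplus_{l\ne j}\cK_l(t).
\end{equation}
At a point of $M\cap\Omega$, put
\[
\cP_l(t)=\{H\in\mR^{m\times(p-1)}:(H,H\beta)\in\cK_l(t)\},\qquad
\cU_l(t)=\rho(\cK_l(t))^\perp\subset\mR^m .
\]
Both spaces depend only on $(V_l^t,\beta)$. As $t$ grows, $\cP_l(t)$ decreases from $\mR^{m\times(p-1)}$ and $\cU_l(t)$ increases from $\{0\}$. They change only when machine $l$ speaks. The rank-nullity theorem, applied to $\rho$ on $\cK_l(N)$, gives
\begin{equation}\label{eq:budget}
N\ \ge\ \sum_l\codim\cK_l(N)=\sum_l\big\{\codim\cP_l(N)+\dim\cU_l(N)\big\}.
\end{equation}

We use two standard facts. First, a matrix with analytic entries has locally constant rank outside a closed null set, and there its kernel and image have local analytic bases. Second, if a map has constant rank near a point, every vector in the kernel of its differential is the velocity of a smooth curve along which the map is constant.

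\begin{lemma}\label{lem:key}
Consider an analytic protocol of length $N<N^*(s,k)$. For almost every $\bX\in M\cap\Omega$ and every $j$,
\begin{equation}\label{eq:trans}
T_{\bX}M+\ker dV_j^N(\bX)=\mR^{n\times p}.
\end{equation}
\end{lemma}

\begin{proof}
We assume that \eqref{eq:trans} fails on a set of positive measure and deduce that $N\ge N^*(s,k)$.

The linear functionals that vanish on $T_{\bX}M$ are $u^\top\rho(\cdot)$, where $u=(u_1,\dots,u_k)\in(\mR^m)^k$ and $A^\top u=0$. By \eqref{eq:ker}, the failure of \eqref{eq:trans} means that some $u\ne0$ satisfies
\begin{equation}\label{eq:dep}
\sum_l A_l^\top u_l=0,\qquad u_l\in\cU_l(N)\ \text{ for all }l\ne j.
\end{equation}
By the first standard fact, there are an index $j$ and a nonempty open subset of $M\cap\Omega$ on which \eqref{eq:dep} has a nonvanishing analytic solution $u$. If $u_j$ vanishes identically, then \eqref{eq:dep} holds with any other index in place of $j$. After relabelling the machines and shrinking the open set, we may therefore assume that $j=1$ and $u_1\ne0$ throughout.

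Write $\partial_{i,H}$ for the derivative on $M$ when $A_i$ moves in direction $H$, with $\beta$ and the other blocks fixed. Define
\begin{align*}
\cW_l(t)&=\spn\big(\{u_l\}\cup\{\partial_{i,H}u_l:\ i\ne l,\ H\in\cP_i(t)\}\big),\\
\cG_l(t)&=\cU_l(N)+\cW_l(t),\\
\cB_l(t)&=\{a\in\ker A_l:\ u_l^\top Ha=0\text{ for all }H\in\cP_l(t)\}.
\end{align*}
Shrink the open set again, so that all the spaces defined so far have constant dimensions and analytic bases, and the maps $V_l^t$ and $(V_l^t,\beta)$ have constant ranks as maps on $M$. Fix a point of this set.

\medskip
\emph{Step 1.} We claim that for $g\in\cU_l(t)$ and $H\in\cP_l(t)$,
\begin{equation}\label{eq:one}
g^\top Ha=0\quad\text{whenever } A_la=0\text{ and }a\perp A_i^\top\cU_i(t)\text{ for all }i\ne l.
\end{equation}
For $i\ne l$, the assumption says that $A_ia\in\rho(\cK_i(t))$. Choose a perturbation in $\cK_i(t)$ with residual $A_ia$, and leave block $l$ unperturbed. The resulting perturbation of $\bX$ has residual $Aa$, so it is tangent to $M$. By \eqref{eq:ker} it lies in $\ker dV_l^t$. Hence there is a curve in $M$, with parameter $z$, along which $V_l^t$ is constant and $\beta'(0)=a$.

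Along this curve $\cK_l(t)$ is constant, so it always contains $(H,H\beta(0))$. Extend $g$ smoothly to vectors $g(z)\in\cU_l(t)$. By the definition of $\cU_l(t)$,
\[
g(z)^\top H\{\beta(0)-\beta(z)\}=0 .
\]
Differentiating at $z=0$ proves \eqref{eq:one}.

\medskip
\emph{Step 2.} We claim that
\begin{gather}
g^\top Ha=0\quad\text{if } g\in\cW_l(t),\ a\in\cB_l(t),\ H\in\cP_l(t)\text{ and }H^\top u_l=0,\label{eq:two}\\
\cG_l(N)=\cU_l(N)\quad\text{for }l\ne1,\label{eq:three}\\
\dim\cB_l(t)\ge s-\sum_{i\ne l}\dim\cG_i(t).\label{eq:four}
\end{gather}
Let $i\ne l$ and $H'\in\cP_i(t)$. The tangent vector $\partial_{i,H'}$ lies in the kernel of the differential of $(V_l^t,\beta)$. It is therefore the velocity of a curve along which $\cP_l(t)$ and $\cU_l(t)$ are constant. Extend $a$ smoothly to vectors $a(z)\in\cB_l(t)$ along this curve. Then $u_l(z)^\top Ha(z)=0$. Differentiating and using $H^\top u_l(0)=0$ gives $(\partial_{i,H'}u_l)^\top Ha=0$. This proves \eqref{eq:two}, the case $g=u_l$ being trivial.

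If $t=N$ and $l\ne1$, then $u_l(z)$ stays in the fixed space $\cU_l(N)$ along the same curve. So does its derivative, which proves \eqref{eq:three}.

For \eqref{eq:four}, apply $\partial_{l,H}$, with $H\in\cP_l(t)$, to the first identity in \eqref{eq:dep}. We obtain
\[
H^\top u_l=-A_l^\top\partial_{l,H}u_l-\sum_{i\ne l}A_i^\top\partial_{l,H}u_i\ \in\ \mathcal L:=A_l^\top\mR^m+\sum_{i\ne l}A_i^\top\cG_i(t).
\]
Thus $\cB_l(t)$ contains the orthogonal complement of $\mathcal L$ in $\mR^{p-1}$. Now $\mathcal L$ is the image under $A^\top$ of the space $\mR^m\oplus\bigoplus_{i\ne l}\cG_i(t)$, which contains the nonzero vector $u\in\ker A^\top$. Hence $\dim\mathcal L\le m-1+\sum_{i\ne l}\dim\cG_i(t)$, and \eqref{eq:four} follows.

\medskip
\emph{Step 3.} For each machine we build a list of linearly independent vectors in $\mR^m$, starting from empty lists. A \emph{move} of machine $l$ appends one vector $g$ to its list. The \emph{gain} of the move is the codimension in $\mR^{p-1}$ of
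\[
\{H^\top g:\ H\in\cP_l(N),\ H^\top g'=0\text{ for every earlier }g'\text{ in the list of }l\}.
\]
Imposing $H^\top g=0$ lowers the dimension of the space of such $H$ by $p-1$ minus the gain. If the list is completed to a basis of $\mR^m$, the gains therefore add up to $\codim\cP_l(N)$. For any list, their sum is at most this number.

At any moment, let $b_l$ be the length of the list of machine $l$, and put $b_{-l}=\sum_{i\ne l}b_i$. The moves are made in two phases.

\emph{Forward phase.} For $t=1,\dots,N$, the speaker $l=l_t$ extends its list from a basis of $\cU_l(t-1)$ to a basis of $\cU_l(t)$. We have $\cP_l(N)\subset\cP_l(t)$ and $\dim\ker A_l=s-1$. By \eqref{eq:one}, each such move has gain at least $s-1-b_{-l}$. Define its \emph{credit} to be its gain plus one. This phase has $\sum_l\dim\cU_l(N)$ moves.

\emph{Backward phase.} In this phase the credit of a move is its gain. By \eqref{eq:three}, the list of each $l\ne1$ already spans $\cG_l(N)$. Machine 1 first appends $u_1$, unless $u_1$ is in the span of its list. It then appends vectors of $\cW_1(N)$ until its list spans $\cG_1(N)$. Each of these moves has gain at least $\dim\cB_1(N)$, by the definition of $\cB_1(N)$ for $u_1$ and by \eqref{eq:two} for the others. By \eqref{eq:four}, this is at least $s-b_{-1}$. From now on $u_l$ is in the span of the list of $l$, for every $l$.

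Next take $t=N,N-1,\dots,1$ in turn. At the start of stage $t$, the lists span the spaces $\cG_l(t)$. For the speaker $l=l_t$ we have $\cG_l(t-1)=\cG_l(t)$, because $\cW_l$ involves only the spaces $\cP_i$ with $i\ne l$. Each machine $l\ne l_t$ appends vectors of $\cW_l(t-1)$ until its list spans $\cG_l(t-1)$. Such a machine is silent at time $t$, so $\cB_l(t-1)=\cB_l(t)$. By \eqref{eq:two} at time $t-1$ and \eqref{eq:four} at time $t$, each of its moves has gain at least
\[
\dim\cB_l(t-1)=\dim\cB_l(t)\ge s-\sum_{i\ne l}\dim\cG_i(t)\ge s-b_{-l}.
\]

In both phases, then, a move of machine $l$ has credit at least $s-b_{-l}$. All credits are nonnegative, and by \eqref{eq:budget} their sum is at most $N$.

\medskip
\emph{Step 4.} Since $u_1\ne0$ and $\cP_1(0)$ contains every matrix, $\cB_1(0)=\{0\}$. By \eqref{eq:four}, we have $b_{-1}\ge s$ after the last move. So there is a first moment at which $b_{-j}=s$ for some $j$. Let $b_1,\dots,b_k$ be the lengths at that moment. In the sum of $s-b_{-l}$ over the moves made up to then, each pair of moves by different machines is subtracted exactly once. Hence
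\[
N\ \ge\ s\sum_l b_l-\sum_{l<l'}b_lb_{l'}
= s^2-\sum_{\substack{l<l'\\ l,l'\ne j}}b_lb_{l'}
=\frac12\Big(s^2+\sum_{l\ne j}b_l^2\Big)\ \ge\ N^*(s,k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
Let $(A,\beta,e)$ have a Lebesgue density on $\mR^{n\times(p-1)}\times\mR^{p-1}\times\mR^n$, and put $\bX^\varepsilon=(A,A\beta+\varepsilon e)$. Consider an analytic protocol of length $N<N^*(s,k)$. Let $\mathcal D=\{\bX\in\Omega:V_j^N(\bX)\in D\}$, where $j$ is a machine and $D$ is a Borel set. Then
\[
P(\bX^0\in\mathcal D,\ \bX^\varepsilon\notin\mathcal D)\to0\quad\text{as }\varepsilon\to0 .
\]
\end{lemma}

\begin{proof}
We first show, by induction on $t$, that almost every point of $M\cap\Omega$ has a neighbourhood \emph{in $\mR^{n\times p}$} on which all the dimensions $\dim\cK_l(t)$ are constant. This is clear for $t=0$.

Assume it for $t-1$, and let $l=l_t$. Only $\cK_l$ changes at time $t$. By \eqref{eq:ker}, the map $V_l^{t-1}$ has constant rank near almost every point of $M\cap\Omega$. It thus maps a suitable neighbourhood $\mathcal O\subset\Omega$ of the point submersively onto an analytic manifold $\mathcal Y$. By Lemma \ref{lem:key}, applied to the first $t-1$ messages, we may assume that its restriction to $M\cap\mathcal O$ is also a submersion into $\mathcal Y$.

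The space $\cK_l(t)$ is the kernel of a matrix that depends analytically on $V_l^{t-1}$. Its dimension is therefore locally constant outside a closed null subset of $\mathcal Y$. The preimage of this subset is closed in $\mathcal O$. It meets $M$ in a null set, because the restriction to $M\cap\mathcal O$ is a submersion. Countably many sets $\mathcal O$ cover almost all of $M\cap\Omega$, and the induction is complete.

It follows that near almost every point of $M\cap\Omega$, the map $V_j^N$ has constant rank and satisfies \eqref{eq:trans}. Let $x_1$ be local coordinates of the value of $V_j^N$ in its image, and let $x_3$ be local defining functions of $M$. By \eqref{eq:trans}, their differentials are independent. They can thus be completed to coordinates $(x_1,x_2,x_3)$ on a box $\mathcal O\subset\Omega$ around the point. The map $\Pi(x_1,x_2,x_3)=(x_1,x_2,0)$ is a smooth retraction of $\mathcal O$ onto $M\cap\mathcal O$ that preserves $V_j^N$. So the indicator $\chi$ of $\mathcal D$ satisfies $\chi\circ\Pi=\chi$ on $\mathcal O$.

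Fix $e$ and a closed ball $B\subset M\cap\mathcal O$ in the coordinates $(A,\beta)$. The maps $\Phi_\varepsilon(\bX)=\Pi(\bX+\varepsilon(0,e))$ converge on $B$ to the identity in the $C^1$ norm. For small $\varepsilon$ they are therefore injective, with Jacobian at least $1/2$. Approximating $\chi$ in $L^1$ by continuous functions on a slightly larger ball gives
\[
\int_B|\chi(\bX+\varepsilon(0,e))-\chi(\bX)|\,dA\,d\beta=\int_B|\chi\circ\Phi_\varepsilon-\chi|\,dA\,d\beta\to0 .
\]
Countably many such balls cover almost all of $M\cap\Omega$. Given $e$, the pair $(A,\beta)$ has a density, and $\bX^0\in M$ almost surely. The assertion therefore holds conditionally on $e$, and dominated convergence completes the proof.
\end{proof}

\subsubsection*{Completion of the proof}

Consider first a nonrandomized test $\phi$ of cost less than $N^*(s,k)$. The \emph{route} of an input records, for each step, the speaker, the type of the message, and either the value of the integer message or the index of the analytic piece used. By (P1) there are countably many routes. The route determines the decision.

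Fix a route that is followed by some input. Substitute its integer values into the real message functions, and replace each of these by the analytic function attached to the recorded piece. This gives an analytic protocol of length $N<N^*(s,k)$. Every requirement for following the route is a Borel condition on the data of one machine and the earlier messages. So the inputs that follow the route form a set
\[
\bigcap_{j=1}^k\{\bX\in\Omega:\ V_j^N(\bX)\in D_j\}
\]
with Borel sets $D_j$. By Lemma \ref{lem:stable}, the probability that $\bX^0$ follows the route and $\bX^\varepsilon$ does not tends to zero. This probability is at most the probability that $\bX^0$ follows the route. Summing over routes by dominated convergence gives
\begin{equation}\label{eq:stable}
P\{\phi(\bX^\varepsilon)\ne\phi(\bX^0)\}\to0 .
\end{equation}
For a randomized test, \eqref{eq:stable} follows by conditioning on the seed.

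Now let $\beta\sim N_{p-1}(0,I)$ be independent of the $Z_i$. For $\varepsilon>0$ and $c\ge0$, put
\[
\Gamma=\begin{pmatrix}I_{p-1}&0\\ \beta^\top&\varepsilon\end{pmatrix},\qquad \mu=(0,\dots,0,\varepsilon c)^\top .
\]
Then $\mu^\top\Sigma^{-1}\mu=\|\Gamma^{-1}\mu\|^2=c^2$. Write $(A,\xi)$ for the matrix with rows $Z_i^\top$. The data matrix is $(A,A\beta+\varepsilon e)$ with $e=\xi+c\mathbf 1_n$, and $(A,\beta,e)$ has a density. By \eqref{eq:stable}, the rejection probability, averaged over $\beta$, tends to $E\phi(A,A\beta)$ as $\varepsilon\to0$. This limit does not depend on $c$. Taking $c=0$ shows that it is at most the supremum in the theorem. Taking $c=\sqrt\Delta$ shows that it is at least the infimum. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}(2)}

We begin with the properties of Algorithm \ref{alg:E}. Say that a subspace of $\mR^w$ is \emph{$j$-determined} if each of its vectors is determined by its first $j$ coordinates.

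\begin{lemma}\label{lem:elim}
Assume (A), and let either $Y_l=\bX_l$ for all $l$ or $Y_l=(\mathbf 1_m,\bX_l)$ for all $l$, with $m\le w$.
\begin{itemize}
\item[(i)] Let $E$ be a fixed $j$-determined subspace, with $j\le w$ and $i=j-\dim E\le m$. Almost surely, $E$ and the first $i$ rows of $Y_l$ span a $j$-determined subspace of dimension $j$.
\item[(ii)] Almost surely, Algorithm \ref{alg:E} is well defined, $E_l$ has dimension $d_l$ and is $(m+d_{l-1})$-determined for $l\ge2$, and $E_k+\row(Y_1)=\mR^w$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Stack a basis of $E$ with $i$ variable rows. The leading $j\times j$ minor is a nonzero polynomial in these rows. It is linear in each row, so it remains nonzero when their first entries are set to one. A nonzero polynomial vanishes only on a null set.

(ii) We use induction on $l$. The space $E_{l-1}$ is independent of $Y_l$. By (i), $E_{l-1}+\row(Y_l)$ has dimension $m+d_{l-1}$ and is $(m+d_{l-1})$-determined. So the reduction is possible, and the subspace $E_l$ is $(m+d_{l-1})$-determined too. The $r_l$ new rows are independent and vanish in the first $m+d_{l-1}-r_l$ coordinates. For $l\ge3$, this number is at least $m+d_{l-2}$, because $r_l\le r_{l-1}$. Hence the span of the new rows meets $E_{l-1}$ only in zero, and $\dim E_l=d_l$. The last assertion is (i) with $j=w$.
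\end{proof}

If $s\ge1$, run Algorithm \ref{alg:E} with $Y_l=\bX_l$. By \eqref{eq:cost}, this costs $N^*(s,k)$. If $s=0$, send nothing and put $E_l=\{0\}$ for $l\le k$. In both cases, put $\bX_{k+1}=\bX_1$ and $E_{k+1}=\mR^p$. Almost surely $E_l\subset E_{l-1}+\row(\bX_l)$ for $2\le l\le k+1$. Therefore $E_{l-1}^\perp\cap\ker\bX_l\subset E_l^\perp$, and there is a least integer $c_l\ge\|\bX_l\|$ such that
\[
\dist(z,E_l^\perp)\le c_l\|\bX_lz\|\quad\text{for all }z\in E_{l-1}^\perp .
\]
Here matrix norms are operator norms. The machine that holds $\bX_l$ announces $c_l$. For any $z\in\mR^p$, applying the last inequality to the projection of $z$ on $E_{l-1}^\perp$ gives
\[
\dist(z,E_l^\perp)\le(1+c_l^2)\dist(z,E_{l-1}^\perp)+c_l\|\bX z\| .
\]
Since $E_1^\perp=\mR^p$ and $E_{k+1}^\perp=\{0\}$, iteration gives $\|z\|\le K\|\bX z\|$ for all $z$, where $K$ is a known function of the announced integers.

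Fix $\delta\in(0,1)$. Each machine announces one integer that encodes a rational approximation of its block, fine enough that the stacked approximation $\tilde\bX$ satisfies $\|\tilde\bX-\bX\|\le\delta/K$. Then $\|(\tilde\bX-\bX)z\|\le\delta\|\bX z\|$ for all $z$. So both matrices have rank $p$, and the orthogonal projections $\mathbf P$ and $\tilde{\mathbf P}$ on their column spaces satisfy
\[
\|\mathbf P-\tilde{\mathbf P}\|=\|(I-\tilde{\mathbf P})\mathbf P\|\le\delta .
\]
By the Sherman--Morrison formula,
\[
Q:=\frac1n\mathbf 1_n^\top\mathbf P\mathbf 1_n=\frac{T^2_{cen}}{T^2_{cen}+n-1}.
\]
The Hotelling test thus rejects when $Q>q_\alpha$, for a constant $q_\alpha<1$. Our test rejects when $n^{-1}\mathbf 1_n^\top\tilde{\mathbf P}\mathbf 1_n>q_\alpha+\delta$. Its size is at most $\alpha$, and its power is at least
\[
\psi^{cen}(\Delta)-P(q_\alpha<Q\le q_\alpha+2\delta).
\]
The variable $Q$ has a noncentral beta law that depends only on $\Delta$. As $\delta\to0$, the last probability tends to zero uniformly on bounded sets of $\Delta$, by Dini's theorem. Since $Q\to1$ in probability as $\Delta\to\infty$, the convergence is uniform over all $\Delta$. Choosing $\delta$ small enough completes the proof. \hfill$\blacksquare$

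\subsection{Proof of Theorem \ref{th:rational}}

Run Algorithm \ref{alg:E} with $Y_l=(\mathbf 1_m,\bX_l)$ and $w=p+1\le n$. By \eqref{eq:cost}, the cost is $N^*(s+1,k)$. Adding one to a smallest $r_l$ in \eqref{eq:Nstar} shows that this is at most $N^*(s,k)+2s+1$.

Machine 1 now constructs an upper triangular matrix from its own rows $y_1,\dots,y_m$ and the announced rows. For $d_{l-1}<i\le d_l$, let $E^{(i)}$ be spanned by $E_{l-1}$ and the last $i-d_{l-1}$ rows of $(I,D_l)$. By Lemma \ref{lem:elim}(ii), it has dimension $i$ and is $(m+i-1)$-determined. For $1\le j\le p+1$, let $v_j$ be the vector whose first $j-1$ coordinates vanish and which lies in
\[
\begin{cases}
y_j+\spn(y_1,\dots,y_{j-1}), & j\le m,\\
y_m+\spn(y_1,\dots,y_{m-1})+E^{(j-m)}, & j>m.
\end{cases}
\]
Apply Lemma \ref{lem:elim}(i) with $j-1$ and with $j$ coordinates. Almost surely, $v_j$ exists, is unique, and has a nonzero $j$th coordinate. The matrix $\hat R$ with rows $v_1,\dots,v_{p+1}$ is therefore upper triangular and invertible, with first entry one.

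The construction is equivariant. Replace every $Y_l$ by $Y_lR$, where $R$ is upper triangular and invertible. Right multiplication by $R$ preserves the set of row vectors whose first $j$ coordinates vanish, for every $j$. The last $h$ rows of $(I,D_l)$ span the set of vectors of $E_{l-1}+\row(Y_l)$ whose first $m+d_{l-1}-h$ coordinates vanish. By induction on $l$, each $E^{(i)}$ is thus replaced by $E^{(i)}R$. By uniqueness of the $v_j$, the matrix $\hat R$ is replaced by $\hat RR$.

Write $X_i=\mu+\Gamma Z_i$, where $\Gamma$ is the lower triangular Cholesky factor of $\Sigma$ and $Z_i\sim N_p(0,I)$. Then $(1,X_i^\top)=(1,Z_i^\top)R$ and $\hat R=\hat R_0R$, where
\[
R=\begin{pmatrix}1&\mu^\top\\0&\Gamma^\top\end{pmatrix},\qquad
\hat R_0=\begin{pmatrix}1&a^\top\\0&B^\top\end{pmatrix},\qquad
\hat R=\begin{pmatrix}1&\hat\mu^\top\\0&\hat\Gamma^\top\end{pmatrix},
\]
and $\hat R_0$ is the same construction applied to the $Z_i$. The law of $(a,B)$ does not depend on $(\mu,\Sigma)$, and $B$ is invertible almost surely. Since $\hat\mu=\mu+\Gamma a$ and $\hat\Gamma=\Gamma B$, the statistic
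\[
\|\hat\Gamma^{-1}\hat\mu\|=\|B^{-1}(a+\Gamma^{-1}\mu)\|
\]
has a null distribution that is free of $\Sigma$. Machine 1 rejects when the statistic exceeds the $1-\alpha$ quantile of this distribution, so the size is at most $\alpha$. Under the alternative, the statistic is at least $(\sqrt\Delta-\|a\|)/\|B\|$. Hence the power tends to one as $\Delta\to\infty$, uniformly in $(\mu,\Sigma)$. \hfill$\blacksquare$

\end{document}
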